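\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
\textbf{What the Square-Sum Chaining Functional Measures, and Its Query Complexity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Replacing the series in Talagrand's $\gamma_2$-functional by an $\ell^p$ norm gives a functional $\gamma_{2,p}$. The square-sum version $\gamma_{2,2}$ has been used as a more tractable substitute for $\gamma_2$. We ask what this substitute measures, and whether it really is more tractable. For every compact $T\subset\R^n$ and $1\le p\le\infty$, we show that $\gamma_{2,p}(T)$ is comparable to a minimax risk for estimating a point of $T$ in Gaussian noise, integrated over the noise level. The direct analogue of the recent Bayesian formula for $\gamma_2$ fails for $\gamma_{2,2}$: over compact subsets of $\R^n$, the worst gap has order $\sqrt{\log^*n}$. A fourth moment repairs the formula. Finally, suppose a convex set is accessible only through nearest-point and linear-optimization queries. For $Q$ between a fixed polynomial in $n$ and $e^n$, the best worst-case factor to which $Q$ randomized queries approximate $\gamma_{2,p}$ has order $(\log(2n/\log Q))^{1-1/p}$. The same holds for producing an admissible sequence point by point. In this model a constant factor takes polynomially many queries for $\gamma_2$, and exponentially many for every fixed $p>1$.
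\end{abstract}

\section{Introduction}

Let $T\subset\R^n$ be compact, with Euclidean diameter $\Delta>0$, and write $l_h=2^{2^h}$. A sequence $\A=(\A_h)_{h\ge0}$ of nonempty subsets of $T$ is admissible if $|\A_0|=1$ and $|\A_h|\le l_h$. For $1\le p\le\infty$, put
\begin{equation}
S_p(\A)=\sup_{t\in T}\big\|(2^{h/2}\dist(t,\A_h))_{h\ge0}\big\|_{\ell^p},
\qquad
\gamma_{2,p}(T)=\inf_{\A}S_p(\A).
\end{equation}
These functionals are due to Talagrand, who defines them through partitions (see \cite[Section 4.1]{tal} and \cite{vh}). The case $p=\infty$ is Sudakov's functional. The case $p=1$ is $\gamma_2$, whose meaning is given by the majorizing measure theorem: for a standard Gaussian vector $g$,
\begin{equation}\label{mmt}
\gamma_2(T)\asymp\E\sup_{t\in T}\langle g,t\rangle .
\end{equation}
Throughout, $\lesssim$ and $\asymp$ hide universal constants, independent of $T$, $n$ and $p$.

Our motivation is the work of Diaconu \cite{dia} on symmetric Gaussian matrices $Z=(b_{ij}g_{ij})_{i,j\le d}$. Here $x^TZx=\langle g,\Phi(x)\rangle$ with $\Phi(x)=((2-\delta_{ij})b_{ij}x_ix_j)_{i\le j}$, so the index set is $T=\Phi(\mathbb S^{d-1})$. The order of $\E\|Z\|$ is known \cite{lvy}, and \cite{dia} seeks explicit admissible sequences that witness it. It does so for the square sum $S_2$, as an easier first step towards $S_1$. This raises two questions. Does $\gamma_{2,2}$ have a probabilistic meaning of its own, in the way that $\gamma_2$ does? And is it easier to handle than $\gamma_2$?

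The answer to the first question is statistical. Suppose that $t\in T$ is observed as $t+\sigma g$. In the matrix model, this amounts to observing $xx^T$ with noise of order $\sigma/b_{ij}$ in entry $ij$. An \emph{estimator} is a Borel map $(\sigma,y)\mapsto\hat t_\sigma(y)\in T$, and its risk is
\[
R(t,\sigma)=\E\|\hat t_\sigma(t+\sigma g)-t\|^2 .
\]
Write $L^p$ for $L^p((0,\infty),d\sigma/\sigma)$, and define
\[
\mathcal R_p(\hat t\,)=\sup_{t\in T}\Big\|\frac{R(t,\sigma)}{\sigma}\Big\|_{L^p},
\qquad
\M_p(T)=\inf_{\hat t}\mathcal R_p(\hat t\,).
\]
For a probability measure $\pi$ on $T$, let $\theta\sim\pi$ be independent of $g$, and let $\bar\theta_\sigma=\E[\theta\mid\theta+\sigma g]$.

\begin{theorem}\label{th1}
For every compact $T\subset\R^n$ and $1\le p\le\infty$,
\begin{equation}\label{minimax}
\gamma_{2,p}(T)\asymp\M_p(T).
\end{equation}
Moreover,
\begin{equation}\label{quartic}
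\gamma_{2,2}(T)^2\asymp\sup_\pi\int_0^\infty\E\|\theta-\bar\theta_\sigma\|^4\,\frac{d\sigma}{\sigma^3}.
\end{equation}
\end{theorem}

The endpoints of \eqref{minimax} are essentially known. For $p=\infty$ it is the classical link between metric entropy and minimax rates \cite{yb}. For $p=1$, Pathak and Zhivotovskiy \cite{pz} (for convex sets) and Zadik \cite{zad} (for finite sets) showed that the integrated risk of least squares is twice the right side of \eqref{mmt}. Building on Liu \cite{liu}, Zadik also proved that $\gamma_2(T)\asymp\B_1(T)$ for finite $T$, where
\[
\B_p(T)=\sup_\pi\Big\|\frac{\E\|\theta-\bar\theta_\sigma\|^2}{\sigma}\Big\|_{L^p}.
\]
Since also $\gamma_{2,\infty}\asymp\B_\infty$, one would expect $\gamma_{2,p}\asymp\B_p$ in between. For $p=2$ this would allow the fourth moment in \eqref{quartic} to be replaced by the square of the second. That is false, by an iterated logarithm. Let $\kappa_0=0$, $\kappa_{j+1}=2^{\kappa_j}$, and $\log^*n=\min\{j:\kappa_j\ge n\}$.

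\begin{theorem}\label{th2}
For every compact $T\subset\R^n$ and $1\le p\le\infty$,
\begin{equation}\label{logstar}
\B_p(T)\lesssim\gamma_{2,p}(T)\lesssim(\log^*n)^{1/p}\,\B_p(T).
\end{equation}
For every $n$ there is a finite $T\subset\R^n$, with at least two points, such that
\[
\gamma_{2,p}(T)\gtrsim(1-1/p)\,(\log^*n)^{1/p}\,\B_p(T)\qquad(1<p<\infty).
\]
\end{theorem}

We turn to the second question. By \eqref{mmt}, the order of $\gamma_2$ can be found by maximizing random linear functions. To compare other exponents with this, let $K\subset\R^n$ be an unknown compact convex set with at least two points. A \emph{query} at $z\in\R^n$ returns the point $\Pi_K(z)$ of $K$ nearest to $z$, and the shortest maximizer of $\langle z,\cdot\rangle$ on $K$. Algorithms are Borel, adaptive and randomized, and only queries are counted.

An algorithm solves one of the following problems \emph{with budget $Q$ and factor $\Lambda$} if, for every $K$, the stated guarantee holds with probability at least $2/3$ over its random seed. The same seed is used for all inputs.
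\begin{itemize}
\item[(a)] \emph{Evaluation.} Using at most $Q$ queries, output $V$ with $\gamma_{2,p}(K)\le V\le\Lambda\gamma_{2,p}(K)$.
\item[(b)] \emph{Construction.} On input $(h,i)$, using at most $2(h+1)Q$ queries, output the $i$th point of a set $\A_h$. The sequence must be admissible for $K$, with $S_p(\A)\le\Lambda\gamma_{2,p}(K)$.
\item[(c)] \emph{Estimation.} On input $(\sigma,y)$, using at most $Q$ queries, output $\hat t_\sigma(y)\in K$. The estimator must satisfy $\mathcal R_p(\hat t\,)\le\Lambda\M_p(K)$.
\end{itemize}

\begin{theorem}\label{th3}
There is a universal $C_0$ such that, for $1\le p\le\infty$ and $(2n)^{C_0}\le Q\le e^n$, the best factor achievable with budget $Q$ in each of (a), (b) and (c) satisfies
\begin{equation}\label{tradeoff}
\Lambda\asymp\Big(\log\frac{2n}{\log Q}\Big)^{1-1/p}.
\end{equation}
\end{theorem}

In this model, then, the substitute is harder than the original. A constant factor takes polynomially many queries for $\gamma_2$, and $e^{\Omega(n)}$ queries for $\gamma_{2,2}$. Even with $\exp(n^{0.99})$ queries, one loses $\sqrt{\log n}$ for $\gamma_{2,2}$ and $\log n$ for Sudakov's functional. Earlier chaining algorithms \cite{bdos,hww} take a finite set as input and run in time polynomial in its cardinality. Neykov \cite{ney} gives polynomial-time, nearly minimax estimators for certain type-2 convex bodies.

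The main tool is a conversion of an arbitrary estimator into an admissible sequence. The estimator is applied repeatedly to its own output, with fresh noise of decreasing size, and the points visited are collected. This proves the hard half of \eqref{minimax}. Since it nearly preserves the number of queries, it also links problems (b) and (c).

Several ingredients are borrowed. Turning predictions into a code by the chain rule for relative entropy is the prequential idea of Dawid and Rissanen \cite{daw,ris}. The opposite conversion is penalized least squares \cite{bc,bbm}. The functional \eqref{psi} and its use with Sion's theorem follow Liu \cite{liu}, and the penalized supremum in subsection~\ref{pfexplore} comes from \cite{cha,pz,zad}. Hiding a spike behind a ball is the standard obstruction to approximating diameters \cite{bri}. To obtain \eqref{tradeoff}, we hide spikes of one length behind balls of many different dimensions.

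Section~\ref{special} treats the example behind Theorem~\ref{th2}. Section~\ref{stages} states four propositions and deduces the three theorems, and section~\ref{proofs} proves the propositions. Section~\ref{limits} describes what is left open.

\section{A Special Case}\label{special}

The functional $\gamma_{2,p}$ takes a norm over scales separately at each point, whereas $\B_p$ first averages over points. The two should differ most when different parts of $T$ are complicated at different scales. The next result confirms this.

\begin{theorem}\label{th4}
For every $m\ge1$ there is a finite set $T_m$ in dimension $\kappa_{2m+1}$ such that, for $1<p<\infty$,
\[
\gamma_{2,p}(T_m)\ge m^{1/p},\qquad \B_p(T_m)\lesssim\frac p{p-1}.
\]
\end{theorem}

Subsection~\ref{twoest} contains two standard estimates that are used throughout, and subsection~\ref{tree} contains the construction.

\subsection{Two Estimates}\label{twoest}

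Let $\phi(x)=\min(x,1/x)$ for $x>0$.

\begin{lemma}\label{schur}
For $c>0$, $1\le p\le\infty$, a nonnegative sequence $\omega$ and a nonnegative function $f$,
\[
\Big\|\sum_h\omega_h\phi(c2^h\sigma)\Big\|_{L^p}\le3\|\omega\|_{\ell^p},
\qquad
\Big\|\Big(\int_0^\infty\phi(c2^h\sigma)f(\sigma)\frac{d\sigma}\sigma\Big)_h\Big\|_{\ell^p}\le3\|f\|_{L^p}.
\]
\end{lemma}

\begin{proof}
This is Schur's test, since $\sum_{h\in\mathbb Z}\phi(2^hx)\le3$ and $\int_0^\infty\phi(x)\,dx/x=2$.
\end{proof}

\begin{lemma}\label{pls}
Let $\A$ be admissible for $T$, and put
\[
H(t,\sigma)=\min\Big\{\Delta^2,\ \min_{h\ge0}\big(\dist(t,\A_h)^2+2^h\sigma^2\big)\Big\}.
\]
There is an estimator, depending only on $\A$, such that for all $t\in T$ and $\sigma>0$,
\begin{equation}\label{oracle}
R(t,\sigma)\le\big(\E\|\hat t_\sigma(t+\sigma g)-t\|^4\big)^{1/2}\lesssim H(t,\sigma).
\end{equation}
Furthermore,
\begin{equation}\label{Hnorm}
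\|H(t,\sigma)/\sigma\|_{L^p}\lesssim\Delta+\big\|(2^{h/2}\dist(t,\A_h))_h\big\|_{\ell^p}.
\end{equation}
\end{lemma}

\begin{proof}
For $a\in\bigcup_h\A_h$, let $h(a)$ be the first level containing $a$. Let $\hat t_\sigma(y)$ minimize $\|y-a\|^2+16\sigma^22^{h(a)}$, with ties broken by a fixed enumeration. Fix $b\in\A_h$, and put $G_a=\langle g,a-b\rangle_+/\|a-b\|$, with $G_b=0$. For $a=\hat t_\sigma(t+\sigma g)$,
\[
\|a-t\|^2+16\sigma^22^{h(a)}\le\|b-t\|^2+16\sigma^22^h+2\sigma G_a\|a-b\|.
\]
The last term is at most $4\sigma^2G_a^2+\frac12\|a-t\|^2+\frac12\|b-t\|^2$. Hence
\[
\|a-t\|^2\le3\|b-t\|^2+32\sigma^22^h+8\sigma^2W,
\qquad W=\sup_{a'}\big(G_{a'}^2-4\cdot2^{h(a')}\big)_+ .
\]
A union bound gives $\mathbb P(W>x)\le e^{-x/2}\sum_j(2e^{-2})^{2^j}\le e^{-x/2}$. Since also $\|a-t\|\le\Delta$, this proves \eqref{oracle}.

For \eqref{Hnorm}, let $c_h=2^{h/2}\dist(t,\A_h)$ and $c_{-1}=\Delta$. The range $\sigma\ge\Delta$ contributes at most $\Delta$. Partition $(0,\Delta)$ according to the least $h$ with $\dist(t,\A_h)\le2^{h/2}\sigma$. On the $h$th part,
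\[
H(t,\sigma)/\sigma\le2^{h+1}\sigma\le4c_{h-1}.
\]
The $L^p$ norm of $\sigma\mapsto2^{h+1}\sigma$ on the set where it is at most $4c_{h-1}$ is itself at most $4c_{h-1}$. Taking the $\ell^p$ norm over $h$ finishes the proof.
\end{proof}

\subsection{A Tree with No Repeated Scale}\label{tree}

\begin{proof}[Proof of Theorem~\ref{th4}]
Build a rooted tree of depth $m$, labelling its vertices $0,1,2,\dots$ in breadth-first order. A vertex $h$ of depth less than $m$ receives $l_h+1$ children. Labels increase along every path from the root. By induction,
\begin{equation}\label{count}
1+\sum_{h<j}(l_h+1)\le l_j\qquad(j\ge1).
\end{equation}
So if there are $j$ vertices of depth at most $i$, there are at most $l_j$ of depth at most $i+1$. The tree therefore has at most $\kappa_{2m+1}$ vertices.

Take orthonormal vectors $e_h$ indexed by the vertices. Identify the leaf with path $0=h_0<h_1<\dots<h_m$ with the point
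\[
t=\sum_{i<m}2^{-h_i/2}e_{h_{i+1}},
\]
and let $T_m$ be the set of leaves. Two leaves below the vertex $h$ have squared distance at most $4\cdot2^{-h}$. In particular, $\Delta\le2$.

Let $\A$ be admissible. Every internal vertex $h$ has a child whose subtree contains no point of $\A_h$. Following such children from the root leads to a leaf $t$ with $\dist(t,\A_{h_i})\ge2^{-h_i/2}$ for all $i<m$. Thus $\gamma_{2,p}(T_m)\ge m^{1/p}$.

Now fix a prior $\pi$, and let $\pi_h$ be the mass of the leaves in the subtree of $h$. Mark one child of largest mass at every internal vertex. Say that a leaf \emph{turns} at $h$ if its path goes from $h$ to an unmarked child, and let $\omega_h$ be the probability that $\theta$ turns at $h$. Each child of $h$ has mass at most $\pi_h-\omega_h$. Using $1-z^{p-1}\ge\min(1,p-1)(1-z)$ on $[0,1]$, we get
\[
\pi_h^p-\sum_{c\text{ child of }h}\pi_c^p
\ge\pi_h\big(\pi_h^{p-1}-(\pi_h-\omega_h)^{p-1}\big)
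\ge\min(1,p-1)\,\omega_h^p .
\]
The left sides telescope to at most $1$. Hence $\|\omega\|_{\ell^p}\le p/(p-1)$.

Let $\A_j$ consist of the leaves that turn at no vertex $h\ge j$. A leaf is determined by the child it enters at its last turn, and exactly one leaf never turns. So $\A$ is admissible by \eqref{count}. If $h'$ is the first turn of $t$ with $h'\ge j$, then following marked children from $h'$ shows that $\dist(t,\A_j)^2\le4\cdot2^{-h'}$. If there is no such turn, then $t\in\A_j$.

For $\sigma\le1$, use the level $j=h+1$, where $h$ is the last turn of $t$ with $2^h\sigma\le1$; use $j=0$ if there is none. For $\sigma>1$, use $H\le\Delta^2$. In both cases,
\[
\frac{H(t,\sigma)}\sigma\le4\phi(\sigma)+4\sum_{h:\ t\text{ turns at }h}\phi(2^h\sigma).
\]
The posterior mean minimizes the average risk, so \eqref{oracle} gives
\[\frac{\E\|\theta-\bar\theta_\sigma\|^2}\sigma\lesssim\phi(\sigma)+\sum_h\omega_h\phi(2^h\sigma).
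\]
Lemma~\ref{schur} completes the proof.
\end{proof}

\section{Estimators, Measures and Queries}\label{stages}

The general results are obtained in four stages, whose proofs are deferred to section~\ref{proofs}. The theorems are assembled at the end of this section.

\subsection*{From Estimators to Measures}

Fix $D\ge\Delta$ and $t_0\in T$, and let $\sigma_k=2^{-k}D$. For a probability measure $\mu$ on $T$, define
\begin{equation}\label{psi}
\Psi_k(\mu,t)=-\sigma_k\log\int e^{-\|x-t\|^2/\sigma_k^2}\,d\mu(x).
\end{equation}
This function is nonnegative, convex in $\mu$, and jointly continuous when measures carry the weak topology.

Given an estimator, define a Markov chain by
\begin{equation}\label{chain}
\xi_0=t_0,\qquad \xi_{k+1}=\hat t_{\nu_k}(\xi_k+\nu_kg_k),\qquad \nu_k=2^{U_k}\sigma_k .
\end{equation}
Here the $g_k$ are standard Gaussian, the $U_k$ are uniform on $[0,1]$, and all are independent. The noise levels are randomized because the risk need not be monotone in $\sigma$.

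\begin{proposition}\label{boot}
If $\mu_k$ is the law of $\xi_k$, then for all $k\ge0$ and $t\in T$,
\[
\Psi_k(\mu_k,t)\le\sigma_k+24\int_0^\infty\phi(\sigma/\sigma_k)\,\frac{R(t,\sigma)}\sigma\,\frac{d\sigma}\sigma .
\]
\end{proposition}

\subsection*{From Measures to Admissible Sequences}

Let $(\mu_k)_{k\ge0}$ be any probability measures on $T$. Set $\A_h=\{t_0\}$ for $h\le3$. For $h\ge1$, let $\A_{h+3}$ consist of $l_{h+2}$ independent samples from each of $\mu_0,\dots,\mu_{2h}$. This sequence is admissible, since $(2h+1)l_{h+2}\le l_{h+3}$.

\begin{proposition}\label{sample}
With probability at least $0.99$, for all $1\le p\le\infty$,
\[
S_p(\A)\lesssim D+\sup_{t\in T}\big\|(\Psi_k(\mu_k,t))_k\big\|_{\ell^p}.
\]
\end{proposition}

Combine the two propositions with Lemma~\ref{schur}. Any estimator then yields a random admissible sequence that, with probability at least $0.99$, satisfies
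\begin{equation}\label{convert}
S_p(\A)\lesssim D+\mathcal R_p(\hat t\,).
\end{equation}
Each point of $\A_h$ costs at most $2h$ evaluations of the estimator.

\subsection*{Exploring a Convex Set}

With $e^{O(M)}$ queries one can learn the coarse part of a convex set. What remains is confined to about $\log(n/M)$ scales, where least squares can be used.

\begin{proposition}\label{explore}
There is a universal $C_1$ with the following property. Let $C_1\log(2n)\le M\le n$. An algorithm making $e^{O(M)}$ queries returns a finite set $N\subset K$ and a number $\tau>0$ such that, with probability at least $0.9$, for all $1\le p\le\infty$:
\begin{itemize}
\item[(i)] every point of $K$ is within $\tau\sqrt M$ of $N$;
\item[(ii)] the risk of $\hat t_\sigma=\Pi_K$ satisfies $\|\mathbf 1_{\sigma\le\tau}R(t,\sigma)/\sigma\|_{L^p}\le4\tau M$ for every $t\in K$;
\item[(iii)] $\tau M\lesssim(\log(2n/M))^{1-1/p}\,\gamma_{2,p}(K)$.
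\end{itemize}
\end{proposition}

\subsection*{Hiding Spikes}

The lower bounds come from a product of $m$ balls whose entropies lie at $m$ different scales. Spikes hidden in these factors all contribute at one common scale.

\begin{proposition}\label{hide}
Let $M$ be an integer larger than a universal constant. Let $1\le m\le2\log_2M$, $n\ge2^{m+5}M$ and $Q\le e^M$. There is a family $\mathcal K$ of origin-symmetric compact convex subsets of $\R^n$, of diameter at most $1$, such that for $1\le p\le\infty$:
\begin{itemize}
\item[(i)] $\M_p(K)\lesssim m^{1/p}$ for all $K\in\mathcal K$;
\item[(ii)] for every algorithm that lists sets $\A_h$ within the query limit of problem (b), there is $K\in\mathcal K$ on which $S_\infty(\A)\ge m/32$ with probability greater than $1/2$;
\item[(iii)] there are $K_0\in\mathcal K$ and a random compact convex set $K_1$ such that, for every algorithm making at most $Q$ queries, with probability at least $0.9$ its outputs on $K_0$ and $K_1$ agree and $\gamma_{2,\infty}(K_1)\ge m/32$.
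\end{itemize}
\end{proposition}

\subsection*{The Three Theorems}

We first record that
\begin{equation}\label{easy}
\Delta\lesssim\B_p(T)\le\M_p(T)\lesssim\gamma_{2,p}(T).
\end{equation}
For the first inequality, take $\pi$ uniform on two points at distance $\Delta$. When $\sigma\ge\Delta$, the two Gaussian densities $f_1,f_2$ satisfy $\int\min(f_1,f_2)\ge1/2$, so $\E\|\theta-\bar\theta_\sigma\|^2\ge\Delta^2/8$. The second follows from the optimality of the posterior mean and Minkowski's inequality. The third is Lemma~\ref{pls}, together with $\Delta\le2\gamma_{2,p}(T)$.

In the next two proofs $D=\Delta$, and three further facts are used.

\emph{Small scales are harmless.} For $k\ge n$, let $\mu_k$ be uniform on a maximal $\sigma_k$-separated subset of $T$. That subset has at most $(1+2^{k+1})^n$ points, so
\begin{equation}\label{tail}
\Psi_k(\mu_k,t)\le\sigma_k(1+n(k+2))\le\Delta2^{-k}(k+1)^2 .
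\end{equation}
These bounds sum to $O(\Delta)$.

\emph{Priors give measures.} Given $\pi$, move the posterior mean to a nearest point of $T$, using a Borel selection. This at most doubles its error. Apply Proposition~\ref{boot} and Lemma~\ref{schur} to the resulting estimator. We obtain measures $\mu_k^\pi$ with
\begin{align}
\big\|(\E\Psi_k(\mu_k^\pi,\theta))_k\big\|_{\ell^p}&\lesssim\Delta+\B_p(T),\label{prior1}\\
\E\sum_k\Psi_k(\mu_k^\pi,\theta)^2&\lesssim\Delta^2+\int_0^\infty\E\|\theta-\bar\theta_\sigma\|^4\,\frac{d\sigma}{\sigma^3}.\label{prior2}
\end{align}
For \eqref{prior1} we average over $\theta$ before taking the norm. For \eqref{prior2} we take the norm first and then use Jensen's inequality.

\emph{Minimax.} Let $\mu=(\mu_k)_{k\in I}$ with $I$ finite, and let $G(\mu,t)$ be continuous and convex in $\mu$. The set of probability measures on $T$ is convex and weakly compact, so Sion's theorem \cite{sio} gives
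\begin{equation}\label{sion}
\min_\mu\max_{t\in T}G(\mu,t)=\max_\pi\min_\mu\E\,G(\mu,\theta).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th1}]
Relation \eqref{minimax} follows from \eqref{convert} and \eqref{easy}.

Let $J$ be the right side of \eqref{quartic}. By conditional Jensen, $\E\|\theta-\bar\theta_\sigma\|^4$ is at most $16$ times the fourth moment of the error of any estimator. Lemma~\ref{pls} therefore gives $J\lesssim\gamma_{2,2}(T)^2$.

Conversely, $\Delta^2\lesssim\B_2(T)^2\le J$. Apply \eqref{sion} to $G=\sum_{k<n}\Psi_k(\mu_k,t)^2$ and use \eqref{prior2}. This gives measures with $\max_tG\lesssim J$. Complete them for $k\ge n$ by \eqref{tail}, and apply Proposition~\ref{sample}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
The first inequality in \eqref{logstar} is part of \eqref{easy}. For the second, consider a block of integers $I=[\kappa_j,\kappa_{j+1})$. Its length is small compared with the scales it indexes:
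\begin{equation}\label{block}
|I|\sum_{k\in I}\sigma_k\le2^{\kappa_j}\cdot2^{1-\kappa_j}\Delta=2\Delta .
\end{equation}
Let $p'$ be the conjugate exponent. Let $W$ be a $1/2$-net, in the $\ell^{p'}$ norm, of the nonnegative part of the unit ball of $\ell^{p'}(I)$, contained in that part and with $|W|\le5^{|I|}$. For each $\lambda\in W$, H\"older's inequality, \eqref{prior1}, \eqref{easy} and \eqref{sion} provide measures $\mu_k^\lambda$ with
\[
\max_{t\in T}\sum_{k\in I}\lambda_k\Psi_k(\mu_k^\lambda,t)\lesssim\B_p(T).
\]
Put $\mu_k=|W|^{-1}\sum_{\lambda\in W}\mu_k^\lambda$. For every $\lambda\in W$,
\[
\Psi_k(\mu_k,t)\le\Psi_k(\mu_k^\lambda,t)+\sigma_k|I|\log5 .
\]
Using \eqref{block} and $\lambda_k\le1$, we find that for every $t\in T$,
\[
\big\|(\Psi_k(\mu_k,t))_{k\in I}\big\|_{\ell^p}
\le2\max_{\lambda\in W}\sum_{k\in I}\lambda_k\Psi_k(\mu_k,t)
\lesssim\B_p(T)+\Delta\lesssim\B_p(T).
\]
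The first $\log^*n$ blocks cover all $k<n$, and \eqref{tail} handles the remaining indices. Proposition~\ref{sample} now gives \eqref{logstar}.

For sharpness when $n\ge4$, take the largest $m$ with $\kappa_{2m+1}\le n$. Then $\log^*n\le2m+3$, and Theorem~\ref{th4} applies. For $n<4$, any two-point set works by \eqref{easy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Write $L=\log(2n/\log Q)$.

\emph{Upper bounds.} Run Proposition~\ref{explore} with $M$ a small constant multiple of $\log Q$, so that at most $Q-1$ queries are used. This is possible when $C_0$ is large. Suppose that the run succeeds, and put
\[
r=\tau\sqrt M,\qquad V_0=\gamma_{2,p}(N)+\tau M,\qquad D=\operatorname{diam}N+2r .
\]
These numbers are known without further queries, and $\Delta\le D\le2V_0$. Moving the points of an admissible sequence to nearest points of $N$ shows that $\gamma_{2,p}(N)\le2\gamma_{2,p}(K)$. By (iii),
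\[
V_0\lesssim L^{1-1/p}\gamma_{2,p}(K).
\]

For $\sigma\le\tau$, use the estimator $\Pi_K$, which costs one query. For $\sigma>\tau$, use the estimator of Lemma~\ref{pls} for an optimal admissible sequence of $N$, regarded as admissible for $K$. If $t'\in N$ is within $r$ of $t$, then $H(t,\sigma)\le2r^2+2H(t',\sigma)$. Also $\|\mathbf 1_{\sigma>\tau}r^2/\sigma\|_{L^p}\le\tau M$. So (ii) and \eqref{Hnorm} give $\mathcal R_p(\hat t\,)\lesssim V_0$.

By Theorem~\ref{th1}, this estimator solves (c), and a constant multiple of $V_0$ solves (a). The sequence in \eqref{convert} solves (b), with $t_0\in N$ and the above $D$. The success probability is at least $0.89$.

\emph{Lower bounds.} Since $\Lambda\ge1$, we may assume that $L$ exceeds a large constant. Let $M=\lceil\max(\log Q,\sqrt n)\rceil$, and let $m$ be the largest integer with $2^{m+5}M\le n$. Then $m\asymp L$, and Proposition~\ref{hide} applies. By part (i) and Theorem~\ref{th1}, $\gamma_{2,p}(K)\lesssim m^{1/p}$ for $K\in\mathcal K$.

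For (a), with positive probability the algorithm succeeds on both $K_0$ and $K_1$ and the event in (iii) occurs. Then $m/32\le V\lesssim\Lambda m^{1/p}$. For (b), part (ii) gives $m/32\le S_p(\A)\lesssim\Lambda m^{1/p}$ with positive probability.

For (c), convert the estimator by \eqref{convert}, with $t_0=0$ and $D=1$. The resulting algorithm respects the query limit of (b). On every $K\in\mathcal K$ it achieves $S_p(\A)\lesssim1+\Lambda m^{1/p}$ with probability at least $0.66$, so (ii) applies again. In each case $\Lambda\gtrsim m^{1-1/p}$.
\end{proof}

\section{Proofs}\label{proofs}

This section proves Propositions~\ref{boot}--\ref{hide}, in order.

\subsection{From Estimators to Measures}

\begin{proof}[Proof of Proposition~\ref{boot}]
Fix $k$ and $t$. Let $P$ be the law of $(\nu_j,Y_j)_{j<k}$ in \eqref{chain}, where $Y_j=\xi_j+\nu_jg_j$. Let $P_t$ be the corresponding law when instead $Y_j=t+\nu_jg_j$. Under both laws, $\xi_0=t_0$ and $\xi_{j+1}=\hat t_{\nu_j}(Y_j)$.

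Put $\rho_j^2=\E_{P_t}\|\xi_j-t\|^2$. Then $\rho_0\le\sigma_0$, and
\[
\frac{\rho_{j+1}^2}{\sigma_{j+1}^2}
=\frac4{\sigma_j^2\log2}\int_{\sigma_j}^{2\sigma_j}R(t,\sigma)\frac{d\sigma}\sigma
\le24\int_{\sigma_j}^{2\sigma_j}R(t,\sigma)\frac{d\sigma}{\sigma^3}.
\]
Given the past and $\nu_j$, the two laws of $Y_j$ are Gaussian with covariance $\nu_j^2I$ and means $\xi_j$ and $t$. The chain rule for relative entropy yields
\[
\mathrm{KL}(P_t\|P)=\sum_{j<k}\E_{P_t}\frac{\|\xi_j-t\|^2}{2\nu_j^2}\le\sum_{j<k}\frac{\rho_j^2}{\sigma_j^2}.
\]
By Jensen's inequality, $-\log\E_Pe^{-f}\le\E_{P_t}f+\mathrm{KL}(P_t\|P)$ for bounded $f$. Taking $f=\|\xi_k-t\|^2/\sigma_k^2$ gives
\[
\frac{\Psi_k(\mu_k,t)}{\sigma_k}\le\sum_{j\le k}\frac{\rho_j^2}{\sigma_j^2}
\le1+24\int_{\sigma_k}^\infty R(t,\sigma)\frac{d\sigma}{\sigma^3}.
\]
Since $\phi(\sigma/\sigma_k)=\sigma_k/\sigma$ for $\sigma\ge\sigma_k$, the claim follows.
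\end{proof}

\subsection{From Measures to Admissible Sequences}

The following fact makes random sampling work for all points at once. Balls $B(t,r)$ are closed.

\begin{lemma}\label{net}
Let $\mu$ be a probability measure on $T$, and let $U=\{t\in T:\mu(B(t,r))\ge e^{-u}\}$. With probability at least $1-\exp(u-Je^{-u})$, every point of $U$ is within $3r$ of one of $J$ independent samples from $\mu$.
\end{lemma}

\begin{proof}
Take a maximal subset of $U$ with mutual distances greater than $2r$. The balls of radius $r$ around its points are disjoint, so there are at most $e^u$ of them. Each is missed by all the samples with probability at most $\exp(-Je^{-u})$. If all are hit, the conclusion holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sample}]
Put $u_k(t)=1+\Psi_k(\mu_k,t)/\sigma_k$, and note that $u_0(t)\le2$. If $u\ge u_k(t)$, then
\[
e^{1-u}\le\int e^{-\|x-t\|^2/\sigma_k^2}\,d\mu_k(x)\le\mu_k(B(t,\sigma_k\sqrt u))+e^{-u}.
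\]
So this ball has measure at least $e^{-u}$. Apply Lemma~\ref{net} with $u=2^h$ and $J=l_{h+2}$, for all $h\ge1$ and $k\le2h$. The total failure probability is at most
\[
\sum_{h\ge1}(2h+1)\exp\big(2^h-(16/e)^{2^h}\big)<0.01 .
\]

Work outside the failure event and fix $t$. For $h\ge1$, let $k(h)$ be the largest $k\le2h$ with $u_k(t)\le2^h$. Then
\[
2^{(h+3)/2}\dist(t,\A_{h+3})\le9\cdot2^h\sigma_{k(h)} .
\]
If $k(h)=2h$, then $2^h\sigma_{k(h)}=2^{-h}D$. If $k(h)=k<2h$, then $2^h<u_{k+1}(t)$. For each fixed $k$, the sum of $2^h\sigma_k$ over such $h$ is therefore at most
\[
2u_{k+1}(t)\sigma_k=4\sigma_{k+1}+4\Psi_{k+1}(\mu_{k+1},t).
\]
Take the $\ell^p$ norm over $k$, and add $O(D)$ for the first four levels.
\end{proof}

\subsection{Exploring a Convex Set}\label{pfexplore}

For $t\in K$, define
\[
F_t(\sigma,g)=\max_{y\in K}\Big\{\langle g,y-t\rangle-\frac{\|y-t\|^2}{2\sigma}\Big\},
\qquad f_t(\sigma)=\E F_t(\sigma,g).
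\]
The maximizer is $y=\Pi_K(t+\sigma g)$, so one query evaluates $F_t$. The function $F_t$ is nondecreasing in $\sigma$, and $0\le F_t\le\sigma\|g\|^2/2$. It is convex in $1/\sigma$, and its $\sigma$-derivative is $\|y-t\|^2/(2\sigma^2)$. Convexity of $K$ gives $\|y-t\|^2\le\sigma\langle g,y-t\rangle$, and hence $\|y-t\|^2\le2\sigma F_t$. As in \cite{pz}, the risk of $\Pi_K$ therefore satisfies
\begin{equation}\label{lse}
\int_0^\tau R(t,\sigma)\frac{d\sigma}{\sigma^2}=2f_t(\tau),
\qquad
\sup_{\sigma\le\tau}\frac{R(t,\sigma)}\sigma\le2f_t(\tau).
\end{equation}
The inequality $\|y-t\|^2\ge\frac12\|y-a\|^2-\|a-t\|^2$ also gives
\begin{equation}\label{shift}
f_t(\tau)\le f_a(2\tau)+\frac{\|a-t\|^2}{2\tau}\qquad(a,t\in K).
\end{equation}

\begin{lemma}\label{local}
There is a universal $C_2\ge1$ such that, for $a\in K$, $\tau>0$ and $1\le2^h\le n$,
\[
f_a(\tau)\le C_2\Big(2^h\tau+\big(\log(2n/2^h)\big)^{1-1/p}\gamma_{2,p}(K)\Big).
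\]
\end{lemma}

\begin{proof}
Take an admissible $\A$ and put $\Gamma=S_p(\A)$. Let $h'$ be least with $2^{h'}\ge n$. With the convention $0/0=0$, set
\[
G=\max_{b\in\A_h}\frac{\langle g,b-a\rangle_+}{\|b-a\|},
\qquad
G'=\sup_j\max_{b\in\A_j,\ b'\in\A_{j+1}}\frac{\langle g,b'-b\rangle_+}{2^{j/2}\|b'-b\|}.
\]
Union bounds give $\E G^2\lesssim2^h$ and $\E G'\lesssim1$. For $y\in K$, let $y_j$ be a nearest point of $\A_j$. Then
\begin{align*}
\langle g,y_h-a\rangle-\frac{\|y-a\|^2}{2\tau}&\le\frac{\tau G^2}2+2^{-h/2}\Gamma G,\\
\langle g,y_{h'}-y_h\rangle&\le2G'\sum_{j=h}^{h'}2^{j/2}\|y-y_j\|\le2G'(h'-h+1)^{1-1/p}\Gamma,\\
\langle g,y-y_{h'}\rangle&\le2^{-h'/2}\Gamma\|g\| .
\end{align*}
Add these bounds, maximize over $y$, and take expectations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{explore}]
Call a pair $(N,r)$ \emph{good} if $N\subset K$ is an $r$-net of $K$ with $|N|\le e^M$, and $f_t(\tau)\le2\tau M$ for all $t\in K$, where $\tau=r/\sqrt M$. A good pair satisfies (i). It satisfies (ii) by \eqref{lse} and interpolation between $L^1$ and $L^\infty$. We halve $r$ for as long as possible.

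\emph{Start.} Queries at the $2n$ signed coordinate vectors give a point $t_0\in K$ and the length $\Delta'\in[\Delta,\sqrt n\Delta]$ of the diagonal of the smallest axis-parallel box containing $K$. The pair $(\{t_0\},\sqrt n\Delta')$ is good, since $f_t\le\sqrt n\Delta$.

\emph{Refinement.} Let $(N,r)$ be good, and put $\sigma=\delta\tau$ with $\delta=10^{-4}$. By \eqref{lse}, $R(t,\sigma)\le4\delta r^2$. So $\Pi_K(t+\sigma g)\in B(t,r/12)$ with probability at least $1/2$, by Markov's inequality. Choose $a\in N$ within $r$ of $t$. Cauchy--Schwarz, applied to the ratio of the two Gaussian densities, gives
\[
\mathbb P\big(\Pi_K(a+\sigma g)\in B(t,r/12)\big)\ge\tfrac14e^{-\|a-t\|^2/\sigma^2}\ge\tfrac14e^{-M/\delta^2}.
\]
Let $\mu$ be the law of $\Pi_K(a+\sigma g)$ with $a$ uniform on $N$. Then $\mu(B(t,r/12))\ge e^{-u}$ for all $t\in K$, where $u=M+M/\delta^2+\log4$. By Lemma~\ref{net}, $\lceil e^{2u}\rceil$ samples from $\mu$ form an $r/4$-net of $K$, except with probability $e^{-M}$. Take a maximal subset $N'$ of the samples with mutual distances greater than $r/4$. It is an $r/2$-net.

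\emph{Test.} If $|N'|>e^M$, stop and return $(N,\tau)$. Otherwise put $\tau'=\tau/2$. For every $a\in N'$, estimate $f_a(2\tau')$ by averaging $\lceil e^{6M}\rceil$ samples. Each sample has second moment at most $3\tau'^2n^2$, and $2n\le e^M$. By Chebyshev's inequality, all the estimates are within $\tau'M/2$ of the truth, except with probability $e^{-M}$.

If some estimate exceeds $\tau'M$, stop and return $(N,\tau)$. Otherwise \eqref{shift} gives $f_t(\tau')\le\frac32\tau'M+\frac12\tau'M$ for every $t\in K$. So $(N',r/2)$ is good, and we repeat with this pair.

\emph{Termination.} Since $K$ contains a segment of length $\Delta$, every good pair has $r\ge\Delta e^{-M}/2$. Initially $r\le n\Delta$. Unless a sampling step fails, the procedure therefore stops within $4M$ rounds, and we halt it there in any case. It uses $e^{O(M)}$ queries. The failure probability is at most $8Me^{-M}\le0.1$ when $C_1$ is large.

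It remains to prove (iii). Suppose first that the procedure stopped because $|N'|>e^M$, and let $h=\lfloor\log_2M\rfloor$. For any admissible $\A$, two points of $N'$ share a nearest point of $\A_h$. Hence $\gamma_{2,p}(K)\ge2^{h/2}r/8\gtrsim\tau M$.

Otherwise $f_a(\tau)\ge\tau M/4$ for some $a\in K$. Apply Lemma~\ref{local} with the largest $h$ such that $C_22^h\le M/8$; such an $h\ge0$ exists when $C_1$ is large. The term $C_22^h\tau$ is absorbed into the left side, and (iii) follows.
\end{proof}

\subsection{Hiding Spikes}

\begin{proof}[Proof of Proposition~\ref{hide}]
Choose orthogonal subspaces $E_1,\dots,E_m$ of $\R^n$ with dimensions $n_j=2^{j+4}M$, and write $z_j$ for the component of $z$ in $E_j$. Let $B_j\subset E_j$ be the centered ball of radius $n_j^{-1/2}$. A \emph{spike} in $E_j$ is a vector of length $s=1/(4\sqrt M)$, and a random spike is uniformly distributed among these. Note that $n_j^{-1/2}\le s/\sqrt2$. Define
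\[
K_0=\prod_jB_j,\qquad K_v=\prod_j\operatorname{conv}(B_j\cup\{\pm v_j\}),
\]
where $v_j$ is a spike in $E_j$. Let $\mathcal K$ consist of $K_0$ and all the $K_v$. Their diameters are at most $2s\sqrt m\le1$.

\emph{Proof of (i).} A point in the $j$th factor of $K_v$ has a component of length at most $s$ along $v_j$, and one of length at most $n_j^{-1/2}$ orthogonal to $v_j$. Estimate each component either by its observed value or by zero, whichever gives the smaller bound on the risk. Then project onto the set, which does not increase the error. This gives
\[
\frac{R(t,\sigma)}\sigma
\le\frac1\sigma\sum_j\Big(\min(n_j\sigma^2,n_j^{-1})+\min(\sigma^2,s^2)\Big)
=\sum_j\phi(n_j\sigma)+ms\,\phi(\sigma/s).
\]
The same bound holds for $K_0\subset K_v$. Since $ms\lesssim1$, Lemma~\ref{schur} proves (i).

\emph{What a query reveals.} Say that $z$ \emph{exposes} a spike $w\in E_j$ if $z_j\ne0$ and $|\langle w,z_j\rangle|\ge n_j^{-1/2}\|z_j\|$. For a product set, a query is answered separately in each factor. Suppose that the $j$th factor is the convex hull of $B_j$ and finitely many pairs of opposite spikes, none exposed by $z$. Then the answer in that factor is the same as for $B_j$. Indeed, if $z_j\ne0$, the spikes lie strictly inside the supporting half-space of $B_j$ in direction $z_j$. If $z_j=0$, both answers are zero.

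A uniform unit vector in $\R^k$ has first coordinate at least $\varepsilon\in(0,1)$ with probability at most $e^{-k\varepsilon^2/2}$ \cite[Lemma 2.2]{ball}. Thus, for fixed $z$ and a random spike $w$,
\begin{equation}\label{expose}
\mathbb P(z\text{ exposes }w)\le2e^{-8M}.
\end{equation}
Fix $h$ with $mM/8<2^h\le mM/4$. If every $a\in\A_h$ satisfies $\|a_j-v_j\|\ge s/2$ for at least $m/2$ indices $j$, then the point $v=(v_1,\dots,v_m)$ satisfies
\begin{equation}\label{far}
2^{h/2}\dist(v,\A_h)\ge\Big(\frac{mM}8\cdot\frac m2\cdot\frac{s^2}4\Big)^{1/2}=\frac m{32}.
\end{equation}

\emph{Proof of (ii).} Take independent random spikes $v_1,\dots,v_m$. Fix the seed and the input $(h,i)$. Count the output $a$ as one more query, so that there are at most $Q'=2(h+1)Q+1$ queries. If $\|a_j-v_j\|<s/2$, then $a_j$ makes an angle of at most $\pi/6$ with $v_j$, so $a$ exposes $v_j$.

We bound the probability that at least $k=\lceil m/2\rceil$ spikes are exposed. For each exposed spike $v_j$, record the pair $(q,j)$, where $q$ is the number of the first query that exposes it. List the first $k$ pairs in lexicographic order. There are at most $(mQ')^k$ possible lists.

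Fix a list $(q_1,j_1),\dots,(q_k,j_k)$. Consider a simulated run in which query number $q$ is answered with the true factor in the coordinates $j_b$ with $q_b\le q$, and with the ball in all the others. If the answers become inconsistent, continue with zero queries. In the simulation, query number $q_b$ depends only on $v_{j_1},\dots,v_{j_{b-1}}$. By \eqref{expose} and successive conditioning, the probability that it exposes $v_{j_b}$ for every $b\le k$ is at most $(2e^{-8M})^k$. Whenever the true run produces this list, it makes the same queries as the simulation up to number $q_k$.

So at least $k$ spikes are exposed with probability at most $(2mQ'e^{-8M})^k\le e^{-mM}$, for large $M$. Take a union bound over the $l_h\le2^{mM/4}$ inputs. It shows that \eqref{far} holds except with probability $e^{-mM/2}<1/2$. Averaging over the seed and then choosing $v$ proves (ii).

\emph{Proof of (iii).} Let the $j$th factor of $K_1$ be the convex hull of $B_j$, of $2^M$ independent random spikes in $E_j$, and of their negatives. For a fixed seed, the queries made on $K_0$ do not depend on the spikes. By \eqref{expose}, they expose some spike with probability at most $2m2^MQe^{-8M}$. If they expose none, the runs on $K_0$ and $K_1$ coincide.

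By the cap bound, the probability that some two of the spikes in one subspace are at distance less than $s$ is at most $m4^Me^{-4M}$. For large $M$, these two probabilities sum to less than $0.1$.

Suppose that the spikes in each subspace are $s$-separated, and let $\A$ be admissible for $K_1$. Form $v\in K_1$ by choosing one of the $2^M$ spikes uniformly in each subspace. For a fixed $a$, at most one spike in $E_j$ is at distance less than $s/2$ from $a_j$. So $\|a_j-v_j\|<s/2$ holds for at least $m/2$ indices with probability at most $2^m2^{-mM/2}$. Since $l_h2^m2^{-mM/2}<1$ for $M>4$, some choice of $v$ satisfies \eqref{far}. Hence $\gamma_{2,\infty}(K_1)\ge m/32$.
\end{proof}

\section{Limitations and Possible Extensions}\label{limits}

Theorem~\ref{th3} counts queries only. Its upper bounds make no claim about running time. Its lower bounds do not apply when the set is given by a formula, such as a known variance profile $(b_{ij}^2)$. For the program of \cite{dia}, they say that a method producing near-optimal square sums for all convex sets must use more than polynomially many projections and linear maximizations per point. No such obstruction exists for $\gamma_2$ itself. We do not know whether $\gamma_{2,2}(\Phi(\mathbb S^{d-1}))$ can be approximated within a constant factor in polynomial time when $\Phi$ is an arbitrary, explicitly given quadratic map.

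The gap in Theorem~\ref{th2} does occur in the matrix model, for subsets of the sphere. Take $b_{1j}=b_{j1}=1$ for $j\ge2$, and all other $b_{ij}$ zero. Then $\Phi(\mathbb S^{d-1})$ is a Euclidean unit ball of dimension $d-1$, which contains a scaled copy of $T_m$ once $d>\kappa_{2m+1}$. However, the trees $T_m$ are far from convex. Whether $\gamma_{2,2}\asymp\B_2$ for all convex sets, or for the image of the whole sphere under every quadratic map, is not decided here.

\end{document}
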